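# CONTRIBUTION TABLES: A SHORT PROOF THAT CONCEPT CHANGES ARE IDENTIFIABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The change in a language model's representation between two related contexts can be modeled as a sum of contributions, one per concept. A recent theorem shows that local directness, conditional richness and support intersection determine these contributions up to a permutation. Its proof recovers the concept subspaces as minimal nonzero intersections of larger subspaces, then matches the support patterns, and only then compares the contributions. We give a shorter proof that compares the contributions directly. Expanding each true contribution in the competing blocks produces a table whose row sums are the true contributions and whose column sums are the competing ones. Each column has at most one nonzero entry, and the theorem follows by counting. The hypotheses and conclusion are unchanged, and no outside result is used. The same table proves the companion theorem on selection by group sparsity.

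## 1 INTRODUCTION

Interpreting a large language model (LLM) often means splitting its internal representations into parts attached to concepts. Such a splitting is informative only if the data rule out the alternatives. Pairs of related contexts help, because only some concepts change within each pair (Joshi et al., 2026).

Anonymous (2026) make this precise for multidimensional concepts. Their main result, Theorem 3.5, says that two decompositions of the same representation change agree up to relabeling if both satisfy three structural assumptions. The concept subspaces may be globally dependent, and neither their number nor their dimensions are known in advance.

**Challenges.** In this generality there is no given change-of-basis matrix between the two decompositions. Even equality of their concept subspaces does not immediately give equality of their contributions, since a vector can have many expansions in an overcomplete family. The original proof therefore identifies four kinds of objects in turn: maximal combined subspaces, individual concept subspaces, maximal supports, and contributions. This takes five lemmas and a four-step argument.

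**Key insight.** The two middle identifications can be skipped. On each sample, all the true contributions lie in one subspace on which expansion in the competing blocks is linear. We can therefore expand them one at a time and add the results. This gives a table with the two decompositions as its row and column sums, before any correspondence between concepts is known. An entry that is alone in its row and its column equals both sums, so it only remains to locate the zeros.

**Contributions.** We recall the setting in Sec. 2. In Sec. 3 we explain the table and state the identifiability and selection theorems of Anonymous (2026), keeping their numbering. Our contribution is the proof of identifiability in Appendix C.2, from which the selection theorem follows in Appendix C.3.

## 2 PRELIMINARIES AND PROBLEM SETUP

### 2.1 Preliminaries: Representation Changes as Sums of Contributions

Let a context pair $(\mathbf x,\mathbf x')$ have law $\Pi$, and let $\mathbf d=\mathbf f(\mathbf x)-\mathbf f(\mathbf x')\in\mathbb R^D$ be the change in its representation. A *decomposition* of $\mathbf d$ is a family $\mathbf G=(\mathbf G_1,\dots,\mathbf G_K)$ of random vectors, with $K\ge1$, such that

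$$\mathbf d=\sum_{k=1}^K\mathbf G_k\quad\text{almost surely},\qquad \Pi(\mathbf G_k\ne\mathbf 0)>0\quad\text{for all }k\in[K].\tag{1}$$

This is the general setting of Anonymous (2026, Appendix C.1). No independence, density or moment condition is imposed.

### 2.2 Problem Setup: Comparing Two Decompositions

The *change space* $U_k\neq\{\mathbf 0\}$ is the smallest linear subspace that contains $\mathbf G_k$ almost surely. For $T\subseteq[K]$, put $V_T=\sum_{k\in T}U_k$. The *support* is the random set $S=\{k:\mathbf G_k\ne\mathbf 0\}$. We write $\mathcal F$ for the family of *maximal supports*, the inclusion-maximal sets $T$ with $\Pi(S=T)>0$.

A second, *candidate* decomposition $\widetilde{\mathbf G}=(\widetilde{\mathbf G}_1,\dots,\widetilde{\mathbf G}_{\widetilde K})$ of the same $\mathbf d$ has corresponding objects $\widetilde U_j$, $\widetilde V_R$, $\widetilde S$ and $\widetilde{\mathcal F}$.

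**Definition 2.1 (Agreement up to permutation).** The two decompositions *agree up to permutation* if $\widetilde K=K$ and some permutation $\sigma$ of $[K]$ satisfies $\widetilde{\mathbf G}_{\sigma(k)}=\mathbf G_k$ almost surely for all $k$.

## 3 THEORY: IDENTIFIABILITY FROM ROW AND COLUMN SUMS

We first illustrate the table in Sec. 3.1, and then state the assumptions and theorems in Sec. 3.2.

### 3.1 Intuition for the Contribution Table

Row $k$ of the table lists the components of $\mathbf G_k$ in the candidate spaces. A column with two nonzero entries describes a candidate block that mixes two true concepts.

**Example 3.1.** Let $a,b$ be independent standard Gaussians and $\mathbf d=a\mathbf e_1+b\mathbf e_2$. The bases $(\mathbf e_1,\mathbf e_2)$ and $(\mathbf e_1,\mathbf e_1+\mathbf e_2)$ give two different decompositions, with the following table.

| | $j=1$ | $j=2$ | row sum $\mathbf G_k$ |
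|---|---|---|---|
| $k=1$ | $a\mathbf e_1$ | $\mathbf 0$ | $a\mathbf e_1$ |
| $k=2$ | $-b\mathbf e_1$ | $b(\mathbf e_1+\mathbf e_2)$ | $b\mathbf e_2$ |
| column sum $\widetilde{\mathbf G}_j$ | $(a-b)\mathbf e_1$ | $b(\mathbf e_1+\mathbf e_2)$ | $\mathbf d$ |

Mixing is possible here because the two concepts always change together. Suppose that, in a larger model, some maximal support $T$ contained concept 2 and omitted concept 1. Under the assumptions below, $V_T$ would contain $\mathbf e_2$ but not $\mathbf e_1$, and the candidate would have to expand $\mathbf e_2$ using only blocks inside $V_T$. The entry $-b\mathbf e_1$ could not occur. All the zeros we need arise in this way.

### 3.2 Identifiability Analysis

**Assumption 3.2 (Local directness).** Whenever $T,T'\in\mathcal F$, the sum $\sum_{k\in T\cup T'}U_k$ is direct.

This makes the entries of the table unambiguous.

**Assumption 3.3 (Conditional richness).** If $T\in\mathcal F$ and $W$ is a finite union of proper linear subspaces of $V_T$, then $\Pi(\mathbf d\in W\mid S=T)<1$.

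This lets us expand the true contributions in the candidate spaces and add the expansions.

**Assumption 3.4 (Support intersection).** Each singleton $\{k\}\subseteq[K]$ is the intersection of a nonempty subfamily of $\mathcal F$.

In particular, for $k\ne\ell$ some maximal support contains $k$ and omits $\ell$. This supplies the zeros.

**Theorem 3.5 (Contribution identifiability; Anonymous, 2026).** *Any two decompositions of $\mathbf d$ that both satisfy Assumptions 3.2–3.4 agree up to permutation.*

*Proof sketch.* Let $\mathbf H_{kj}$ be the $j$-th candidate component of $\mathbf G_k$. Row $k$ sums to $\mathbf G_k$ and column $j$ sums to $\widetilde{\mathbf G}_j$. Every row has a nonzero entry, and the argument of Sec. 3.1 leaves at most one in each column. Thus $K\le\widetilde K$, and symmetry gives equality. Each nonzero entry is then alone in its row and column. Appendix C.2 gives the full proof.

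**Selection by group sparsity.** The bound on the columns needs support intersection only for the true decomposition, so the table also applies to a wider class of candidates. Put $\mathcal N(\mathbf G)=\mathbb E\sum_k\|\mathbf G_k\|_2$.

**Assumption 3.6 (Integrability).** $\mathcal N(\mathbf G)<\infty$.

**Theorem 3.7 (Selection; Anonymous, 2026).** *Let $\mathbf G$ satisfy Assumptions 3.2–3.4 and 3.6, and let $\widetilde{\mathbf G}$ be a decomposition of the same $\mathbf d$ satisfying Assumptions 3.2 and 3.3. Then $\mathcal N(\widetilde{\mathbf G})\ge\mathcal N(\mathbf G)$, with equality exactly when the two agree up to permutation.*

*Proof sketch.* The nonzero entries of the table are the candidate contributions. Apply the triangle inequality along each row. It is strict with positive probability in any row with two nonzero entries. See Appendix C.3.

**Discussion: Comparison with Prior Work.** The only earlier proof of Theorem 3.5 that we know is the original one. We keep its opening argument that the maximal combined spaces coincide (its Lemmas C.1 and C.3, with the containment part of Lemma C.2), and reprove this in Step 2 below. Both proofs also use directness for uniqueness of expansions. The table replaces the following parts of the original:

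- the formula for an intersection of two combined spaces, and its iteration to arbitrary families (Lemma C.2);
- the family of all such intersections, and the classification of its minimal nonzero members (Lemma C.4);
- the proof that these members are distinct and can be matched (Step 2);
- the recovery and matching of maximal supports (Lemma C.5 and Step 3);
- the sample-by-sample comparison on the union of the two matched supports (Step 4).

Our proof needs neither $\widetilde U_{\sigma(k)}=U_k$ nor $\widetilde{\mathcal F}=\sigma(\mathcal F)$. Both follow from its conclusion. The table also replaces the separate four-step refinement lemma (Lemma C.6) behind the original proof of Theorem 3.7. Tables of this kind are classical in the theory of direct decompositions, as we discuss in Appendix A.

## 4 DISCUSSION

Contribution identifiability reduces to a count of nonzero entries in one table. The count also shows that support intersection for the candidate is used only to obtain $\widetilde K\le K$. That inequality can therefore replace the assumption on the candidate, which is useful when the number of concepts is known.

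# Appendix

## A RELATED WORK

**Uniqueness in Sparse Dictionary Learning.** Matching the spans of supports and then intersecting them is the standard route to uniqueness of overcomplete dictionaries (Aharon et al., 2006; Hillar & Sommer, 2015). Kong & Lucey (2015) extend it to blocks of equal dimension, using all supports of a fixed size and a downward induction. Garfinkle & Hillar (2019) work with the singleton intersection property and with injectivity on unions of two supports, which are the scalar forms of Assumptions 3.4 and 3.2. They allow noise and ask much less of the candidate, but require one-dimensional atoms and a uniform, regular support family. Nelson et al. (2026) also treat noise, for dictionaries of equal size in which two supports isolate each atom. None of these results covers Theorem 3.5.

**Zero Patterns of Transition Matrices.** Another approach relates two representations by an invertible matrix and uses sparsity to show that it is a scaled permutation (Zheng et al., 2022; Lachapelle et al., 2023). Joshi et al. (2026) apply this to paired LLM representations under a global injectivity assumption. Our table plays a role similar to that matrix. Its entries are random vectors, however, and it need not be known to be square or invertible.

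**Common Refinements.** Comparing two decompositions through a doubly indexed family that refines both is a classical algebraic idea (Chang et al., 1964). A familiar case is the uniqueness of the blocks of a ring, proved by multiplying two systems of central idempotents (Lam, 2001, §22). We borrow this idea but use no theorem from that literature. What we add is that it applies to the contributions themselves, with component maps that are linear only on each of finitely many subspaces.

## B LIMITATIONS

Theorems 3.5 and 3.7 concern exact decompositions at the population level. We do not reprove the quantitative stability bounds of Anonymous (2026, Theorem C.10). Our argument also compares two given decompositions, whereas the original proof additionally describes how to construct the concept spaces from the maximal combined spaces.

## C PROOFS

### C.1 Notation and Formal Setup

Identities between random vectors hold almost surely. A random vector is *nonzero* if it is not almost surely zero. The letters $T,T'$ denote members of $\mathcal F$, and $R$ denotes a member of $\widetilde{\mathcal F}$.

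Since $S$ has finitely many values, it almost surely takes a value of positive probability. Together with Eq. (1), this gives the following fact, which also holds for the candidate.

**(F)** Every index belongs to a maximal support. Almost surely, $S$ is contained in a maximal support $T$ depending on the sample, and then $\mathbf G_1,\dots,\mathbf G_K$ and $\mathbf d$ all lie in $V_T$.

### C.2 Proof of Contribution Identifiability

*Proof of Theorem 3.5.*

*Step 1: components.* Write $\mathbf v\in V_T$ as $\sum_k\mathbf u_k$, with $\mathbf u_k\in U_k$ and $\mathbf u_k=\mathbf 0$ for $k\notin T$, and set $P_k\mathbf v=\mathbf u_k$. Two such expansions, over $T$ and $T'$, agree by local directness. So $P_k$ is well defined on $\bigcup_TV_T$ and linear on each $V_T$ (hence measurable), and $P_k\mathbf d=\mathbf G_k$ by (F). Since $P_k$ is the identity on $U_k\ne\{\mathbf 0\}$,

$$P_k\text{ vanishes on }V_T\iff k\notin T.\tag{2}$$

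Define $\widetilde P_j$ for the candidate in the same way.

*Step 2: a common domain.* Fix $T$. Given $S=T$, the vector $\mathbf d$ lies almost surely in $\bigcup_R(V_T\cap\widetilde V_R)$ by (F). Richness forces $V_T\subseteq\widetilde V_R$ for some $R$. Likewise $\widetilde V_R\subseteq V_{T'}$ for some $T'$. Then $T\subseteq T'$ by (2), so $T=T'$ by maximality. Thus every $V_T$ equals some $\widetilde V_R$, and conversely by symmetry.

*Step 3: the table.* Form the $K\times\widetilde K$ table of random vectors $\mathbf H_{kj}=\widetilde P_j\mathbf G_k$. Almost surely all the $\mathbf G_k$ lie in one space $V_T=\widetilde V_R$, on which each $\widetilde P_j$ is linear. Hence

$$\sum_j\mathbf H_{kj}=\mathbf G_k,\qquad\sum_k\mathbf H_{kj}=\widetilde P_j\mathbf d=\widetilde{\mathbf G}_j.\tag{3}$$

*Each column has at most one nonzero entry.* To see this, fix $j$, a nonzero $\mathbf v\in\widetilde U_j$, and an index $\ell$ with $P_\ell\mathbf v\ne\mathbf 0$. For $k\ne\ell$, support intersection gives a $T$ containing $k$ but not $\ell$. Write $V_T=\widetilde V_R$. By (2), $\mathbf v$ is not in this space, so $j\notin R$. Therefore $\widetilde P_j$ vanishes on this space, which contains $\mathbf G_k$. Thus $\mathbf H_{kj}=\mathbf 0$.

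Each row has a nonzero entry because its sum is nonzero. Hence $K\le\widetilde K$, and exchanging the decompositions gives $K=\widetilde K$. The table therefore has exactly one nonzero entry in each row and each column. If these are in positions $(k,\sigma(k))$, then (3) reads

$$\mathbf G_k=\mathbf H_{k,\sigma(k)}=\widetilde{\mathbf G}_{\sigma(k)}.\qquad\square$$

### C.3 Proof of Contribution Selection

*Proof of Theorem 3.7.* The preceding proof uses candidate support intersection only in its last paragraph. So (3) still holds, and column $j$ has a single nonzero entry, equal to $\widetilde{\mathbf G}_j$. Let $J_k$ be the set of columns whose nonzero entry is in row $k$. These sets are nonempty and partition $[\widetilde K]$, and

$$\mathbf G_k=\sum_{j\in J_k}\widetilde{\mathbf G}_j,\qquad\text{so}\qquad\|\mathbf G_k\|_2\le\sum_{j\in J_k}\|\widetilde{\mathbf G}_j\|_2.\tag{4}$$

Summing over $k$ and taking expectations gives $\mathcal N(\mathbf G)\le\mathcal N(\widetilde{\mathbf G})$.

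Suppose $|J_k|\ge2$ for some $k$. Choose $T\ni k$ and write $V_T=\widetilde V_R$. For $j\in J_k$, the random vector $\widetilde P_j\mathbf G_k$ is nonzero, so $j\in R$ by (2) for the candidate. On the event $\{\widetilde S=R\}$, which has positive probability, the vectors $\widetilde{\mathbf G}_j$ with $j\in J_k$ are nonzero and hence linearly independent by local directness. The inequality in (4) is strict there. Since $\mathcal N(\mathbf G)<\infty$, we obtain $\mathcal N(\mathbf G)<\mathcal N(\widetilde{\mathbf G})$.

Equality therefore forces every $J_k$ to be a singleton, and then (4) says that the decompositions agree up to permutation. Conversely, relabeling does not change $\mathcal N$. $\square$
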